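\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nr}{N_{\rm req}}

\title{Bayesian Update with Importance Sampling:\\ Required Sample Size at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autonormalized importance sampling turns prior samples into estimates of posterior expectations. This paper determines how many samples it needs to reach tolerance $\eps$ with probability $1-\delta$, with no moment or concentration assumption on the weights. For bounded test functions and targets without a dominant atom, the answer is, up to universal constants, the larger of two explicit terms. One is a truncated $\chi^2$-divergence and the other accounts for rare large weights. For arbitrary targets, proposals and integrable test functions, a second formula gives the sample size at the exact tolerance, within a factor $1+1/k$ for any integer $k$, at the cost of a factor in $\delta$ that depends only on $k$. As applications, we find the exponential growth rate of the sample size in high dimensional inverse problems, and we show that the optimal proposal for particle filtering can require arbitrarily more samples than the standard one.
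\end{abstract}

\section{Introduction}
Importance sampling estimates expectations under a \emph{target} $\mu$ by reweighting independent draws from a \emph{proposal} $\pi$. In the Bayesian update the proposal is the prior, the target is the posterior, and the weights are likelihood values. This paper is about the number of draws needed for the estimate to be accurate with a prescribed probability.

Let $\mu\ll\pi$ be probability measures on $\R^d$ and let $g=d\mu/d\pi$. The autonormalized estimate of $\mu(\phi)=\int\phi\,d\mu$ is
\begin{equation}
\mu^N(\phi):=\frac{\sum_{i=1}^N g(u^{(i)})\phi(u^{(i)})}{\sum_{i=1}^N g(u^{(i)})},\qquad u^{(i)}\stackrel{\text{i.i.d.}}{\sim}\pi .
\end{equation}
It can be computed when $g$ is known only up to a constant. We study the failure probability and the \emph{required sample size},
\begin{align}
p_N(\phi,\eps)&:=\Prob\bigl(|\mu^N(\phi)-\mu(\phi)|\ge\eps\bigr),\\
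\Nr(\eps,\delta)&:=\sup\Bigl\{N\ge1:\ \sup_{|\phi|_\infty\le1}p_N(\phi,\eps)>\delta\Bigr\}.\label{eq:Nreq}
\end{align}
A sample whose weights all vanish counts as a failure, and $\sup\emptyset=0$ throughout. Thus $\Nr$ is the threshold beyond which every sample size is adequate. We define it this way because $p_N$ need not decrease with $N$.

Our starting point is the theorem of Sanz-Alonso and Wang \cite[Theorem 2.3]{SW}. Put
\[
\rho:=\pi(g^2)=1+d_{\chi^2}(\mu\|\pi),\qquad \V:=\frac{\mu(g^2)}{\rho^2}-1 .
\]
They consider families of problems with $\rho\to\infty$ and $\sup\V<1$. For $a>0$, they show that the worst-case mean-squared error vanishes if $N=\rho^{1+a}$, and that an error of fixed size occurs with probability tending to one if $N=\rho^{1-a}$. The first half rests on the bound $4\rho/N$ of \cite{APSS}. The second adapts an idea of Chatterjee and Diaconis \cite{CD}, who place the threshold at the exponential of the relative entropy when $\log g$ concentrates under $\mu$. Other necessary conditions appear in \cite{SA}. Three considerations lead us beyond these results.

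First, their hypotheses are restrictive: $\V$ can grow exponentially with the dimension, and $\log g$ need not concentrate. Second, they do not determine the cost of confidence. Chebyshev's inequality gives a sample size of order $\rho/(\eps^2\delta)$, while the central limit theorem suggests $\rho\log(1/\delta)/\eps^2$, and neither is correct in general. Large deviation theory \cite{HN} treats the limit $N\to\infty$ for a fixed problem with light-tailed weights, which excludes singular limits. Finally, a user is often interested in one specific test function, possibly unbounded, for which the worst case is a poor guide.

\subsection*{Main Goals, Specific Contributions and Outline}
Our goal is to give sufficient and necessary conditions on the sample size that match for each given target and proposal, uniformly in the tolerance and the confidence.
\begin{itemize}
\item Section \ref{sec:2} gives a closed formula for $\Nr$, up to universal constant factors in $N$, $\eps$ and $\delta$ (Theorem \ref{thm:main}). The closest earlier work is by Block and Shetty \cite{BS}. The level $M_\eps$ below is the threshold of their integrated coverage profile. They show that a suitable estimator of the normalizing constant reaches relative error $O(\eps)$ with $O(M_\eps\log(1/\delta)/\eps)$ samples, and they give sufficient conditions for autonormalized importance sampling. Their lower bounds concern constant confidence and specially constructed families of problems. We prove necessity for each given pair at every confidence level, and we identify the additional term that autonormalized importance sampling requires.

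\item Section \ref{sec:3} removes all restrictions on the target and on the integrable test function, as well as the loss in $\eps$ (Theorem \ref{thm:each}). The closest earlier result is by Hahn and Klass \cite{HK}. They bound the tail of an arbitrary i.i.d.\ sum between $cF^2$ and $2F$, where $F$ is a truncated exponential bound, and show that both extremes occur. Related approximations, which change the threshold by a constant factor, are in \cite{HM,KN}. Our bounds keep the threshold and lose only a constant factor in probability. In exchange they compare $kn$ with $(k+1)n$ samples, and we show that for our formula $(k+1)n$ cannot be lowered even by one.

\item Sections \ref{sec:4} and \ref{sec:5} return to the applications in \cite{SW}. We confirm the role of $\rho$ for small noise, at every confidence level. We then show that $\rho$ gives the wrong growth rate in high dimension, and that it can rank the standard and optimal proposals in the wrong order.
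\end{itemize}

\section{Importance Sampling and Truncated $\chi^2$-divergence}\label{sec:2}
Subsection \ref{ssec:formula} defines our formula, Subsection \ref{ssec:sn} proves that it is sufficient and necessary, and Subsection \ref{ssec:chi} compares it with $\rho$. Throughout this section
\[
\eps,\delta\in(0,1/16],\qquad L:=\log(1/\delta).
\]

\subsection{Truncation Level and Outlier Scale}\label{ssec:formula}
The map $M\mapsto\mu(\min\{g/M,1\})$ decreases continuously from $1$ to $0$, and strictly so wherever it is below $1$. Let $M_\eps$ be the point where it equals $\eps$. Then
\[
\rho_\eps:=\eps M_\eps=\pi\bigl(g\,(g\wedge M_\eps)\bigr)\le\rho
\]
is a truncated version of $\rho$ that is always finite. With $M=M_\eps$ we have
\begin{equation}\label{eq:facts}
\mu(g\ge M)\le\eps,\qquad \pi(g\wedge M)\ge1-\eps,\qquad \pi\bigl((g\wedge M)^2\bigr)\le\eps M,\qquad M\ge14 .
\end{equation}
The last bound holds because the two before it give $\eps M\ge(1-\eps)^2$.

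Next, let $\tau(x):=x\,\pi(g\ge x)$ and define the \emph{outlier scale}
\begin{equation}
J_{\eps,\delta}:=\sup\Bigl\{\frac{x}{\log\bigl(e+\eps/\tau(x)\bigr)}:\ x>0,\ \tau(x)\ge\eps\delta\Bigr\}.
\end{equation}
Since $\tau(x)\le\mu(g\ge x)$, we have $J_{\eps,\delta}\le M_{\eps\delta}<\infty$. Our formula is
\begin{equation}\label{eq:Nstar}
N_*(\eps,\delta):=\log(1/\delta)\,\max\Bigl\{\frac{\rho_\eps}{\eps^2},\ \frac{J_{\eps,\delta}}{\eps}\Bigr\}=\frac L\eps\max\{M_\eps,J_{\eps,\delta}\}.
\end{equation}
To interpret the second term, note that $j$ weights of size $x$ can spoil a sample of size about $jx/\eps$, and that they appear with probability roughly $(\tau(x)/\eps)^j$. A ratio of this type also governs the divergence of random walks in probability \cite{KM}. In proofs we abbreviate $M=M_\eps$ and $J=J_{\eps,\delta}$.

\subsection{Sufficient and Necessary Sample Size}\label{ssec:sn}
We begin with sufficiency. The proof uses truncation in the manner of Fuk and Nagaev \cite{FN}.

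\begin{proposition}[Sufficient Sample Size]\label{prop:suff}
If $N>2N_*(\eps,\delta)$ and $|\phi|_\infty\le1$, then $p_N(\phi,20\eps)\le5\delta$.
\end{proposition}
\begin{proof}
Put $K:=\eps N/(2L)>\max\{M,J\}$ and $t:=1/(4K)$, so that $tM\le1/4$ and $e^{-2t\eps N}=\delta$. We claim that
\begin{equation}\label{eq:taudecay}
\tau(x)\le\eps e^{-x/(2K)},\qquad 2K\le x\le\eps N .
\end{equation}
If $\tau(x)<\eps\delta$, this holds because $\delta=e^{-\eps N/(2K)}$. Otherwise $J<K$ gives $\eps/\tau(x)\ge e^{x/K}-e\ge e^{x/(2K)}$.

Let $\psi:=\phi-\mu(\phi)$, $G:=g\one\{M<g<\eps N\}$ and $Z:=g\psi\one\{g\le M\}$. A subscript $i$ denotes evaluation at $u^{(i)}$. We bound the probabilities of four events.

(a) By \eqref{eq:taudecay}, $\Prob(\max_i g_i\ge\eps N)\le\tau(\eps N)/\eps\le\delta$.

(b) Split the integral $\pi(e^{tG})-1=\int_0^{\eps N}te^{tx}\pi(G>x)\,dx$ at $2K$. Using $\pi(G)\le\eps$ and \eqref{eq:taudecay},
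\[
\pi(e^{tG})-1\le e^{1/2}t\eps+\frac{t\eps}{2K}\int_{2K}^\infty e^{-x/(4K)}dx=(e^{1/2}+2e^{-1/2})\,t\eps\le3t\eps .
\]
Hence $\Prob(\sum_iG_i\ge5\eps N)\le e^{-2t\eps N}=\delta$.

(c) Since $\mu(\psi)=0$ and $|\psi|\le2$, \eqref{eq:facts} gives $|\pi(Z)|\le2\eps$ and $\pi(Z^2)\le4\eps M$. Also $|tZ|\le1/2$. The inequality $e^s\le1+s+s^2$ for $s\le1$ yields $\pi(e^{\pm tZ})\le e^{3t\eps}$. Hence $\Prob(|\sum_iZ_i|\ge5\eps N)\le2\delta$.

(d) In the same way $\pi(e^{-t(g\wedge M)})\le e^{-t(1-5\eps/4)}$. Hence $\Prob(\sum_ig_i\le3N/4)\le e^{-tN(1-5\eps)/4}\le\delta$, because $\eps\le1/13$.

Outside these events, $|\sum_ig_i\psi_i|\le|\sum_iZ_i|+2\sum_iG_i<15\eps N$ and $\sum_ig_i>3N/4$. The error is then smaller than $20\eps$.
\end{proof}

The next two results show that each term of \eqref{eq:Nstar} is needed. The first applies to any estimator. It is a two-point argument with clipped weights, of the kind used for minimax mean-squared error in off-policy evaluation \cite{WAD,MZJW}.

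\begin{proposition}[Necessary Sample Size: Truncated Divergence]\label{prop:nec1}
Suppose that $\mu$ has no atoms. Let $T$ be any measurable function of $(u^{(i)},\phi(u^{(i)}))_{i\le N}$, which may depend on $\mu$ and $\pi$. Then
\[
\sup_{|\phi|_\infty\le1}\Prob\bigl(|T-\mu(\phi)|\ge\eps/2\bigr)\ge\frac14\Bigl(1-\frac{\eps^2}{\rho_\eps}\Bigr)^{2N}.
\]
\end{proposition}
\begin{proof}
Let $h:=\min\{g/M,1\}$, so that $\mu(h)=\eps$ and $\pi(h^2)\le\eps/M=\eps^2/\rho_\eps$. Let $P_\pm$ be the law of $(u,s)$, where $u\sim\pi$, $s=0$ if $g(u)=0$, and otherwise $s\in\{-1,1\}$ has conditional mean $\pm h(u)$. The Hellinger integral of $P_+$ and $P_-$ is $\pi(\sqrt{1-h^2})\ge1-\eps/M$. Le Cam's inequality $\int dP\wedge dP'\ge\frac12(\int\sqrt{dP\,dP'})^2$ \cite[Lemma 2.3]{Ts} gives
\begin{equation}\label{eq:lecam}
P_+^{\otimes N}(T\le0)+P_-^{\otimes N}(T>0)\ge\tfrac12(1-\eps/M)^{2N}.
\end{equation}

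We now approximate these laws using random test functions. Partition $\{g>0\}$ by the dyadic cubes of side $2^{-j}$, and let $h_j$ be the conditional expectation of $h$ under $\mu$ given this partition. Let $\phi_j^\pm$ vanish on $\{g=0\}$, and on each cell let it equal an independent random sign with mean $\pm h_j$.

The variable $\mu(\phi_j^\pm)$ has mean $\pm\eps$. Its variance is at most the sum of the squared $\mu$-masses of the cells, which tends to zero since $\mu$ has no atoms. On $\{g>0\}$ the measures $\pi$ and $\mu$ are equivalent. Hence the probability that two sample points share a cell tends to zero, and $h_j\to h$ holds $\pi$-a.e.\ on this set by martingale convergence. The law of $(u^{(i)},\phi^\pm_j(u^{(i)}))_{i\le N}$ therefore converges to $P_\pm^{\otimes N}$ in total variation.

By \eqref{eq:lecam}, for one of the two signs,
\[
\liminf_{j\to\infty}\Prob\bigl(|T-\mu(\phi_j^\pm)|\ge\eps/2\bigr)\ge\tfrac14(1-\eps/M)^{2N}.
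\]
Each probability on the left is an average over test functions, so it is at most the supremum in the statement.
\end{proof}

\begin{proposition}[Necessary Sample Size: Outliers]\label{prop:nec2}
If $J_{\eps,\delta}>M_\eps$, then $\Nr(\eps,\delta/20)\ge LJ_{\eps,\delta}/(24\eps)$.
\end{proposition}
\begin{proof}
Take any $x$ such that $\theta:=\tau(x)/\eps\ge\delta$ and $x/\ell>M$, where $\ell:=\log(e+1/\theta)$. Let $A:=\{g\ge x\}$ and $q:=\pi(A)=\theta\eps/x$. Since $x>M\ge14$, we have $\mu(A)\le\eps$, $\theta\le1$ and $q\le1/2$. Set
\[
j:=\Bigl\lceil\frac{L}{4\ell}\Bigr\rceil,\qquad N:=\Bigl\lfloor\frac{jx}{5\eps}\Bigr\rfloor\ge\frac{jx}{6\eps}\ge j .
\]
Then $j\theta/6\le Nq\le j/5$. The probability that exactly $j$ sample points lie in $A$ is therefore at least
\[
(Nq/j)^je^{-2Nq}\ge(\theta/9)^j .
\]
If $j=1$, this is at least $\delta/9$. If $j\ge2$, then $j\le L/(2\ell)$, and $9/\theta\le(e+1/\theta)^2$ gives $(\theta/9)^j\ge e^{-2\ell j}\ge\delta$.

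Condition on which points lie in $A$. Each of the other weights has mean $(1-\mu(A))/(1-\pi(A))\le1$, so their sum is at most $2N$ with probability at least $1/2$. In that case
\[
\mu^N(\one_A)\ge\frac{jx}{jx+2N}\ge\frac{5\eps}{5\eps+2}\ge2\eps\ge\mu(A)+\eps .
\]
Thus $p_N(\one_A,\eps)\ge\delta/18$, and $\Nr(\eps,\delta/20)\ge N\ge Lx/(24\eps\ell)$. Taking the supremum over $x$ finishes the proof.
\end{proof}

Together these propositions characterize the required sample size.

\begin{theorem}\label{thm:main}
Let $\mu\ll\pi$ and $\eps,\delta\in(0,1/16]$.
\begin{enumerate}
\item[(i)] It always holds that $\Nr(20\eps,5\delta)\le2N_*(\eps,\delta)$.
\item[(ii)] If $\mu$ has no atoms, then $\Nr(\eps/2,\delta/20)\ge N_*(\eps,\delta)/24$.
\item[(iii)] If $\mu$ has no atom of mass larger than $1/2$, then $\Nr(\eps/1100,\delta/60)\ge N_*(\eps,\delta)/24$.
\end{enumerate}
\end{theorem}
\begin{proof}
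Part (i) is Proposition \ref{prop:suff}. If $J>M$, then (ii) and (iii) follow from Proposition \ref{prop:nec2}, since $\Nr$ is nonincreasing in both arguments. Suppose now that $J\le M$, so that $N_*=LM/\eps$. For (ii), apply Proposition \ref{prop:nec1} with $N=\lfloor N_*/4\rfloor\ge N_*/8$. The worst-case failure probability at tolerance $\eps/2$ is at least $\frac14e^{-4\eps N/M}\ge\delta/4$. Appendix \ref{app:atoms} gives the corresponding bound for (iii).
\end{proof}

Some restriction on atoms is unavoidable in (iii), since the error vanishes when $\mu=\pi$ is a point mass.

\begin{remark}
By Proposition \ref{prop:nec1}, no estimator avoids the first term of \eqref{eq:Nstar} for an atomless target. The second term is specific to plain autonormalized weighting, as the usual median trick shows. By Proposition \ref{prop:suff} with $\delta=1/20$, a run of size $O(M_{\eps/20}/\eps)$ fails at tolerance $20\eps$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8L\rceil$ independent runs fails with probability at most $e^{-L}$.
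\end{remark}

\subsection{Comparison with the $\chi^2$-divergence}\label{ssec:chi}
Here we specialize to the setting of \cite{SW}, with any finite value of $\V$ allowed.

\begin{corollary}\label{cor:chi}
If $\rho$ and $\V$ are finite and $\eps\le1/(1+\V)$, then $\rho/2\le\rho_\eps\le\rho$ and
\[
\frac{\rho L}{2\eps^2}\le N_*(\eps,\delta)\le\rho\,\max\Bigl\{\frac{L}{\eps^2},\ \sqrt{\frac{1+\V}{\eps^3\delta}}\Bigr\}.
\]
\end{corollary}
\begin{proof}
Let $m:=\rho/(2\eps)$. Since $g\wedge m\ge g-g^2/(4m)$, we have $\mu(g\wedge m)\ge\rho-(1+\V)\rho\eps/2\ge\eps m$. Hence $M_\eps\ge m$ and $\rho_\eps\ge\rho/2$.

Next, $\tau(x)\le\pi(g^3)/x^2=(1+\V)\rho^2/x^2$. With $s:=\eps/\tau(x)$, this reads $x\le\rho\sqrt{(1+\V)s/\eps}$. The definition of $J$ requires $s\le1/\delta$, and $\sqrt s/\log(e+s)$ is increasing. Therefore $LJ\le\rho\sqrt{(1+\V)/(\eps\delta)}$.
\end{proof}

The window between $\rho^{1-a}$ and $\rho^{1+a}$ thus narrows to constant multiples of $\rho$. The probability-one conclusion of \cite{SW} also extends to every bounded $\V$ and every $N=o(\rho)$, by their own argument. Indeed, the sample misses $\{g>\rho/2\}$ with probability at least $1-2N/\rho$, and this set has $\mu$-mass at least $1/(4+4\V)$ by the Paley--Zygmund inequality.

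\begin{example}
The power of $1/\delta$ in Corollary \ref{cor:chi} is attained even when $\V<1$. Let $g=x:=(2\eps\delta)^{-1/2}$ on a set of $\pi$-measure $\eps\delta/x$, and let $g$ be constant elsewhere. Then $1\le\rho\le\pi(g^3)\le3/2$, so $\V\le1/2$. On the other hand $\tau(x)=\eps\delta$, so $J\ge x/(2L)$ and $N_*\ge(8\eps^3\delta)^{-1/2}$. \qed
\end{example}

\section{Importance Sampling for a Given Test Function}\label{sec:3}
In this section $\mu\ll\pi$, $\phi\in L^1(\mu)$ and $\eps>0$ are arbitrary. Subsection \ref{ssec:B} introduces a bound on $p_N(\phi,\eps)$, Subsection \ref{ssec:sn2} shows that it can be reversed, and Subsection \ref{ssec:sharp} shows that the comparison is sharp.

\subsection{Conditional Chernoff Bound}\label{ssec:B}
For $u\sim\pi$, put $X^\pm:=g(u)\bigl(\pm(\phi(u)-\mu(\phi))-\eps\bigr)$. Clearing the denominator of $\mu^N(\phi)$ gives
\begin{equation}\label{eq:linear}
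p_N(\phi,\eps)=\Prob\Bigl(\sum_{i=1}^NX^+_i\ge0\ \text{ or }\ \sum_{i=1}^NX^-_i\ge0\Bigr).
\end{equation}
We will condition on the $k$ largest summands and apply Chernoff's bound to the others. Singling out the largest summand is a familiar device in heavy-tailed simulation \cite{AK}.

Given a real random variable $X$, let $Q$ be a nonincreasing function such that $Q(V)$ has the law of $X$ when $V$ is uniform on $(0,1)$. For $v\in(0,1)^k$, write $v^*:=\max_iv_i$ and $\sigma(v):=\sum_{i=1}^kQ(v_i)$. For $N\ge k\ge1$, define
\begin{equation}\label{eq:B}
B_{N,k}(X):=\binom Nk\int_{(0,1)^k}\ \inf_{t\ge0}\ e^{t\sigma(v)}\Bigl(\int_{v^*}^1e^{tQ(s)}ds\Bigr)^{N-k}dv ,
\end{equation}
and let $B_{N,k}(\phi,\eps):=B_{N,k}(X^+)+B_{N,k}(X^-)$. No convolution appears here: the outer integral has dimension $k$ for every $N$, and the infimum is a scalar convex problem.

The key to reversing the bound is the following inequality, proved in Appendix \ref{app:reverse}. Its constant depends neither on the distribution nor on $h$.

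\begin{lemma}\label{lem:reverse}
Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ real random variables with $Y\le y$, and let $S_j:=Y_1+\dots+Y_j$. For all integers $h,k\ge1$ and all $z\in\R$,
\[
\Prob(S_{kh}\ge kz)\ge c_k\inf_{t\ge0}e^{-t((k+1)z+y)}\bigl(\E e^{tY}\bigr)^{(k+1)h+1},\qquad c_k:=\frac{k}{64\,(16k)^k}.
\]
\end{lemma}

\subsection{Sufficient and Necessary Sample Size}\label{ssec:sn2}
For a class $\mathcal F\subset L^1(\mu)$, define $\Nr^{\mathcal F}(\eps,\delta)$ as in \eqref{eq:Nreq}, with the inner supremum taken over $\mathcal F$. Let
\[
N_k^{\mathcal F}(\eps,\delta):=\sup\Bigl\{N\ge k:\ \sup_{\phi\in\mathcal F}B_{N,k}(\phi,\eps)>\delta\Bigr\}.
\]

\begin{theorem}\label{thm:each}
Let $\mu\ll\pi$, $\phi\in L^1(\mu)$, $\eps>0$ and $k\ge1$, and put $C_k:=256(16k)^k$.
\begin{enumerate}
\item[(i)] For every $N\ge k$, we have $p_N(\phi,\eps)\le B_{N,k}(\phi,\eps)$.
\item[(ii)] For every $n\ge1$, we have $p_{kn}(\phi,\eps)\ge B_{(k+1)n,k}(\phi,\eps)/C_k$.
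\item[(iii)] For every class $\mathcal F\subset L^1(\mu)$ and every $\delta>0$,
\[
\frac{k}{k+1}\Bigl(N_k^{\mathcal F}(\eps,4^kC_k\delta)-k\Bigr)\le\Nr^{\mathcal F}(\eps,\delta)\le\max\bigl\{k,N_k^{\mathcal F}(\eps,\delta)\bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ be $X^+$ or $X^-$, and realize $X_i=Q(V_i)$ with independent uniform $V_i$. Conditioning on the indices and values of the $k$ smallest $V_i$ gives
\begin{equation}\label{eq:cond}
\Prob\Bigl(\sum_{i=1}^NX_i\ge0\Bigr)=\binom Nk\int_{(0,1)^k}(1-v^*)^{N-k}\,\Prob\bigl(S_{N-k}\ge-\sigma(v)\bigr)\,dv .
\end{equation}
Here $S_j$ is a sum of $j$ independent copies of $Y=Q(V)$, with $V$ uniform on $(v^*,1)$. Chernoff's inequality, a union bound and \eqref{eq:linear} give (i).

For (ii), fix $v$ and note that $Y\le y:=Q(v^*)\le\sigma/k$. If $n\ge2$, apply Lemma \ref{lem:reverse} with $h=n-1$ and $z=-\sigma/k$. Since $(k+1)z+y\le-\sigma$, we obtain
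\[
\Prob(S_{kn-k}\ge-\sigma)\ge c_k\inf_{t\ge0}e^{t\sigma}\bigl(\E e^{tY}\bigr)^{(k+1)n-k}.
\]
This also holds for $n=1$: the left side is $1$ if $\sigma\ge0$, while if $\sigma<0$ then $Y<0$ and the infimum is $0$. We insert this bound in \eqref{eq:cond}, and use $(1-v^*)^{kn-k}\ge(1-v^*)^{(k+1)n-k}$ together with
\[
\binom{kn}k\Big/\binom{(k+1)n}{k}=\prod_{i=0}^{k-1}\frac{k-i/n}{k+1-i/n}\ge\prod_{i=0}^{k-1}\frac{k-i}{k+1-i}=\frac1{k+1}.
\]
The result is $\Prob(\sum_{i\le kn}X_i\ge0)\ge c_kB_{(k+1)n,k}(X)/(k+1)$. Averaging over the two signs proves (ii), since $c_k/(2k+2)\ge1/C_k$.

The upper bound in (iii) follows from (i). For the lower bound, observe that the integrand in \eqref{eq:B} is nonincreasing in $N$. Indeed, it vanishes if $\sigma<0$. If $\sigma\ge0$, comparison with $t=0$ shows that only those $t$ at which the inner integral is at most $1$ matter. Now suppose that $N>k$ and $B_{N,k}(\phi,\eps)>4^kC_k\delta$ for some $\phi\in\mathcal F$. Let $n:=\lfloor N/(k+1)\rfloor$. Since $N\le(k+1)n+k$,
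\[
\binom Nk\Big/\binom{(k+1)n}k\le\prod_{j=1}^k\Bigl(1+\frac kj\Bigr)=\binom{2k}k\le4^k .
\]
Hence $B_{(k+1)n,k}(\phi,\eps)>C_k\delta$, and (ii) gives $\Nr^{\mathcal F}(\eps,\delta)\ge kn\ge k(N-k)/(k+1)$.
\end{proof}

For $k=1$ the theorem says that, for every $N\ge1$,
\[
2^{-12}\,B_{2N,1}(\phi,\eps)\le p_N(\phi,\eps)\le B_{N,1}(\phi,\eps).
\]
As the constants are universal, this applies along any singular limit, with the target, proposal, test function and tolerance all allowed to vary.

\subsection{Sharpness of the Comparison}\label{ssec:sharp}
\begin{example}
Fix $k\ge1$ and $n\ge2$, and let $N:=(k+1)n-1$. We show that Theorem \ref{thm:each}(ii) fails for every constant if $(k+1)n$ is replaced by $N$.

Fix $r$ with $1/n<r<(k+1)/N$, and let $\theta:=(Nr-k)/(N-k)\in(0,1)$. Take $\mu=\pi$, $\phi=\one_A$ with $q:=\pi(A)<r/2$, and $\eps=r-q$. Then $X^-<0$ and $X^+=\one_A-r$. A failure with $kn$ samples needs more than $k$ points in $A$, so $p_{kn}(\phi,\eps)=O(q^{k+1})$ as $q\to0$. On the other hand, for $X^+$ and $v\in(0,q/2)^k$ we have $\sigma=k(1-r)$ and
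\[
\int_{v^*}^1e^{tQ(s)}ds\ge\tfrac12\bigl(qe^{t(1-r)}+e^{-tr}\bigr)\ge\tfrac12q^\theta e^{t(\theta-r)} .
\]
Since $k(1-r)+(N-k)(\theta-r)=0$, it follows that $B_{N,k}(\phi,\eps)\ge2^{-N}q^{Nr}$. As $Nr<k+1$, the ratio $p_{kn}/B_{N,k}$ tends to zero with $q$. \qed
\end{example}

\section{Importance Sampling for Inverse Problems}\label{sec:4}
We now evaluate $N_*$ for the diagonal linear-Gaussian problem studied in \cite{SW}, first for small noise and then in high dimension. The model is
\[
y_i=a_iu_i+\eta_i,\qquad u_i\sim\mathcal N(0,\sigma_i^2),\qquad\eta_i\sim\mathcal N(0,\gamma_i^2),\qquad1\le i\le d,
\]
with all $u_i$ and $\eta_i$ independent. The proposal is the prior and the target is the posterior. Put $\lambda_i:=a_i^2\sigma_i^2/\gamma_i^2>0$ and $z_i^2:=y_i^2/(a_i^2\sigma_i^2+\gamma_i^2)$. The Gaussian integral behind \cite[Lemma 3.4]{SW} gives
\begin{equation}\label{eq:moments}
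\pi(g^\alpha)=\prod_{i=1}^d\frac{(1+\lambda_i)^{\alpha/2}}{\sqrt{1+\alpha\lambda_i}}\exp\Bigl(\frac{(\alpha^2-\alpha)\lambda_iz_i^2}{2(1+\alpha\lambda_i)}\Bigr)
\end{equation}
if every $1+\alpha\lambda_i$ is positive, and $\pi(g^\alpha)=\infty$ otherwise.

\subsection{Importance Sampling in Small Noise Regime}
In this regime the outlier term is harmless, and the prediction of the central limit theorem is correct.

\begin{proposition}
Fix $d$ and the data, and let $\gamma_i=\gamma$. For all sufficiently small $\gamma$,
\[
\frac{\rho\log(1/\delta)}{2\eps^2}\le N_*(\eps,\delta)\le\frac{\rho\log(1/\delta)}{\eps^2}
\]
for all $\eps\le\min\{2^{-d},1/16\}$ and $\delta\le1/16$. Moreover, $\rho$ is of exact order $\gamma^{-d}$.
\end{proposition}
\begin{proof}
Setting $\alpha=2$ in \eqref{eq:moments} gives the order of $\rho$. Since $|g|_\infty=\lim_{\alpha\to\infty}\pi(g^\alpha)^{1/\alpha}$,
\[
\frac{|g|_\infty}{\rho}=\prod_{i=1}^d\sqrt{\frac{1+2\lambda_i}{1+\lambda_i}}\exp\Bigl(\frac{z_i^2}{2+4\lambda_i}\Bigr)\longrightarrow2^{d/2}\qquad\text{as }\gamma\to0.
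\]
For small $\gamma$ we thus have $g\le2^d\rho$. Hence $1+\V\le2^d$ and $J_{\eps,\delta}\le2^d\rho\le\rho/\eps$. Corollary \ref{cor:chi} and \eqref{eq:Nstar} give the claim.
\end{proof}

\subsection{Importance Sampling in High Dimension}
Let $\lambda_i=\lambda$ and suppose that $d^{-1}\sum_{i\le d}z_i^2\to1$, as is the case for almost every data sequence generated by the model. By \eqref{eq:moments}, $d^{-1}\log\mu(g^s)$ converges to
\[
\Lambda(s):=\frac{1+s}2\log(1+\lambda)-\frac12\log\bigl(1+(1+s)\lambda\bigr)+\frac{s(1+s)\lambda}{2(1+(1+s)\lambda)}
\]
for $s>-1-1/\lambda$, and it is infinite otherwise.

\begin{proposition}
For fixed $\eps\in(0,1/32]$ and $\beta>0$,
\[
\lim_{d\to\infty}\frac1d\log\Nr(\eps,e^{-\beta d})=r(\beta):=\inf_{s>0}\frac{\Lambda(s)+\beta}{s}.
\]
\end{proposition}
\begin{proof}
The function $\Lambda$ is smooth and strictly convex on an open half-line containing $0$, and it tends to infinity at the endpoint. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $d^{-1}\log g$ satisfies a large deviation principle under $\mu$ with rate $I(r)=\sup_s\{sr-\Lambda(s)\}$. Let
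\[
r_0:=\Lambda'(0)=\tfrac12\log(1+\lambda),\qquad r_\infty:=r_0+\tfrac12 .
\]
Since $\Lambda(s)=r_\infty s-\frac12\log s+O(1)$ as $s\to\infty$, the rate increases continuously and strictly from $0$ to $\infty$ on $[r_0,r_\infty)$. It equals $\beta$ at $r(\beta)$.

For $r\in(r_0,r_\infty)$ and $\kappa>0$,
\[
e^{-\kappa d}\,\mu\bigl(e^{rd}<g<e^{(r+\kappa)d}\bigr)\le\tau(e^{rd})\le\mu(g\ge e^{rd}).
\]
Letting $\kappa\to0$ shows that both $\tau(e^{rd})$ and $\mu(g\ge e^{rd})$ equal $e^{-dI(r)+o(d)}$.

Fix $\eps'\in(0,1/16]$, and let $\delta'$ be a constant multiple of $e^{-\beta d}$. If $r>r(\beta)$, then for large $d$ we have $\tau(x)\le\mu(g\ge e^{rd})<\eps'\delta'$ for all $x\ge e^{rd}$, so $J_{\eps',\delta'}\le e^{rd}$. If $r<r(\beta)$, then $\tau(e^{rd})\ge\eps'\delta'$ for large $d$, so $J_{\eps',\delta'}\ge e^{rd}/\log(e+1/\delta')$. Finally, $M_{\eps'}\le e^{r_0d+o(d)}$ because $d^{-1}\log g\to r_0$ in $\mu$-probability. Hence $N_*(\eps',\delta')=e^{r(\beta)d+o(d)}$, and parts (i) and (ii) of Theorem \ref{thm:main} give the result.
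\end{proof}

As $\beta\to0$, the rate $r(\beta)$ decreases to the relative entropy per coordinate $r_0$, in agreement with \cite{CD}. The growth rate of $\rho$ is $\Lambda(1)\in(r_0,r_\infty)$, and it equals $r(\beta)$ for exactly one $\beta$. For smaller $\beta$, $\rho$ overestimates the required sample size by an exponential factor, and for larger $\beta$ it underestimates it by an exponential factor.

\section{Importance Sampling for Data Assimilation}\label{sec:5}
Consider one filtering step, with states $v_0,v_1$ and an observation $y$ of $v_1$. The target is the law of $(v_0,v_1)$ given $y$. The standard proposal is the prior law of $(v_0,v_1)$, and its weight $g_{\rm std}$ is the normalized likelihood. The optimal proposal draws $v_0$ from its prior and then $v_1$ given $(v_0,y)$. Its weight is $g_{\rm opt}=\E[g_{\rm std}\mid v_0]$.

Jensen's inequality gives $\rho_{\rm opt}\le\rho_{\rm std}$; see \cite[Theorem 4.1]{SW} for the linear-Gaussian case. In nonlinear models, this ordering does not carry over to the required sample size.

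\begin{proposition}
Let $\eps\in(0,1/32]$ and $\delta\in(0,1/1600]$. There is a family of one-step filtering problems along which $\Nr^{\rm opt}(\eps,\delta)\to\infty$, while
\[
\Nr^{\rm std}(\eps,\delta)\le1600\,\eps^{-2}\log(5/\delta).
\]
\end{proposition}
\begin{proof}
Put $\eps_0:=\eps/20$, $\delta_0:=\delta/5$ and $m:=\eps_0/2$, and fix an integer $K>1/\delta_0$. Let $W=2^i$ with probability $2^{-i}/K$ for $1\le i\le K$, and $W=0$ otherwise. Then $\E W=1$ and $w\,\Prob(W\ge w)\le2/K$ for all $w>0$. For $x>1$, let $v_0$ be uniform on $(0,1)$ and independent of $W$, and set
\[
v_1:=\begin{cases}xW,&v_0<m/x,\\ (1-m)/(1-m/x),&v_0\ge m/x.\end{cases}
\]
We observe a success in a Bernoulli trial with parameter $v_1/(2^Kx)$. Since $\E v_1=1$, we have $g_{\rm std}=v_1$. The target has no atoms and gives mass $m$ to $\{v_0<m/x\}$.

For the standard proposal, $\mu(\min\{g/M,1\})\le m+1/M$, so $M_{\eps_0}\le2/\eps_0$. Moreover $\tau(s)\le2m/K<\eps_0\delta_0$ for all $s>1$, so $J_{\eps_0,\delta_0}\le1$. Theorem \ref{thm:main}(i) gives the stated bound.

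For the optimal proposal, $g_{\rm opt}=x$ on $\{v_0<m/x\}$, so $\tau(x)=m\ge(2\eps)(20\delta)$. Hence $J_{2\eps,20\delta}\ge x/\log(e+80)$. Theorem \ref{thm:main}(ii) shows that $\Nr^{\rm opt}(\eps,\delta)\to\infty$ as $x\to\infty$.
\end{proof}

The standard proposal spreads its large weights over many scales, and at any given sample size few of those scales matter. Conditioning on $v_0$ gathers them at the single scale $x$, which makes some sample sizes proportional to $x$ inadequate.

\appendix

\section{Proof of Lemma \ref{lem:reverse}}\label{app:reverse}
The proof combines exponential tilting with a first-passage argument in the style of the inequalities of L\'evy and Hoffmann-J{\o}rgensen. We choose the tilt to match a quantile instead of the mean, and we use the $h+1$ additional summands to cancel the overshoot. Write $m:=kh$.

\medskip\noindent\emph{Step 1.} We show that if $\Prob(S_h\ge z)=1/4$, then the event
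\[
E:=\bigl\{S_m\ge kz,\ \ S_{m+h+1}\le(k+1)z+y\bigr\}
\]
has probability at least $c_k$.

By the $\beta$-quantile of a variable $S$ we mean $\min\{r:\Prob(S\le r)\ge\beta\}$. For $0\le l\le h$, let $a_l$ and $b_l$ be the $1/8$- and $1/4$-quantiles of $S_l$, so that $a_0=b_0=0$. Then
\begin{equation}\label{eq:quant}
\Prob(S_l\le a_l)\ge\tfrac18,\quad\Prob(a_l\le S_l\le b_l)\ge\tfrac18,\quad\Prob(S_l\le b_l)\ge\tfrac14,\quad\Prob(S_l\ge b_l)\ge\tfrac34 .
\end{equation}
Let $w$ be the $1/2$-quantile of $S_h$. By independence, $\Prob(S_h\ge b_l+b_{h-l})\ge9/16>\Prob(S_h>w)$. Hence
\begin{equation}\label{eq:additive}
b_l+b_{h-l}\le w,\qquad 0\le l\le h.
\end{equation}
Also $\Prob(w\le S_h<z)\ge1/2-1/4$, so $w<z$. Divide $[w,z)$ into $k$ intervals of length $\omega:=(z-w)/k$. By the pigeonhole principle there is $a\in[w,z)$ with
\begin{equation}\label{eq:band}
\Prob(a\le S_h\le a+\omega)\ge\frac1{4k}.
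\end{equation}

For $j=ih+l$ with $0\le l<h$, define $r_j:=ia+a_l$. Then
\begin{equation}\label{eq:step}
r_{j+1}\ge ia+a_{l+1}.
\end{equation}
This is an equality if $l<h-1$, and it follows from $a\ge w\ge a_h$ if $l=h-1$. Let $T$ be the first $s\in\{0,\dots,m\}$ with $S_s+r_{m-s}\ge kz$, and let $T=\infty$ if there is none. Since $r_m=ka<kz$, we have $T\ge1$. Since $r_0=0$, we have $\Prob(T\le m)\ge\Prob(S_m\ge kz)\ge4^{-k}$.

Fix $s\in\{1,\dots,m\}$ and write $m-s=ih+l$ with $0\le l<h$ and $i\le k-1$. On $\{T=s\}$, the minimality of $s$, the bound $Y_s\le y$ and \eqref{eq:step} give
\begin{equation}\label{eq:crossing}
kz-ia-a_l\le S_s\le kz+y-ia-a_{l+1}.
\end{equation}
Cut $Y_{s+1},\dots,Y_{m+h+1}$ into $i$ consecutive blocks of length $h$, followed by three blocks of lengths $l$, $l+1$ and $h-l$. Require that each of the first $i$ block sums lie in $[a,a+\omega]$, and that the last three lie, respectively, in
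\[
[a_l,b_l],\qquad(-\infty,a_{l+1}],\qquad(-\infty,b_{h-l}].
\]
This requirement is independent of $\{T=s\}$. By \eqref{eq:quant} and \eqref{eq:band}, it has probability at least $2^{-8}(4k)^{1-k}$. When it holds and $T=s$, the left inequality in \eqref{eq:crossing} gives $S_m\ge kz$. The right inequality and \eqref{eq:additive} give
\[
S_{m+h+1}\le kz+y+i\omega+b_l+b_{h-l}\le kz+y+k\omega+w=(k+1)z+y .
\]
Summing over $s$ yields $\Prob(E)\ge4^{-k}2^{-8}(4k)^{1-k}=c_k$.

\medskip\noindent\emph{Step 2.} We now treat a general law. If $\Prob(S_h\ge z)\ge1/4$, then $\Prob(S_m\ge kz)\ge4^{-k}\ge c_k$, and the lemma holds because the infimum is at most $1$. If $\Prob(Y\ge z/h)=0$, the expression inside the infimum equals
\[
\bigl(\E e^{t(Y-z/h)}\bigr)^{(k+1)h}\,\E e^{t(Y-y)},
\]
which tends to $0$ as $t\to\infty$, so the lemma holds again.

In the remaining case, let $\Prob_t$ make the $Y_i$ i.i.d.\ with density $e^{tY}/\E e^{tY}$ relative to the law of $Y$. The map $t\mapsto\Prob_t(S_h\ge z)$ is continuous on $[0,\infty)$ and is smaller than $1/4$ at $t=0$. It tends to $1$ as $t\to\infty$, because
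\[
\Prob_t(Y<z/h)\le\frac{\E[e^{t(Y-z/h)};\,Y<z/h]}{\Prob(Y\ge z/h)}\longrightarrow0 .
\]
Choose $t>0$ with $\Prob_t(S_h\ge z)=1/4$. Step 1 applies under $\Prob_t$, and therefore
\[
\Prob(S_m\ge kz)\ge\Prob(E)=\bigl(\E e^{tY}\bigr)^{m+h+1}\,\E_t\bigl[e^{-tS_{m+h+1}};E\bigr]\ge c_k\,e^{-t((k+1)z+y)}\bigl(\E e^{tY}\bigr)^{m+h+1}.
\]
This proves the lemma. \qed

\section{Targets with Atoms}\label{app:atoms}
To complete the proof of Theorem \ref{thm:main}(iii), we show that $\Nr(\eps/1100,\delta/60)\ge LM/(4\eps)$. By the definition of $M$,
\[
\eps=\mu(g>M)+\frac1M\,\pi\bigl(g^2\one\{g\le M\}\bigr),
\]
so one of the two terms on the right is at least $\eps/2$.

Suppose first that $\mu(g>M)\ge\eps/2$. Take $N:=\lfloor LM/(2\eps)\rfloor\ge LM/(4\eps)$. Since $\pi(g>M)\le\eps/M$, the sample misses $\{g>M\}$ with probability at least $e^{-2\eps N/M}\ge\delta$. In that event the indicator of this set fails at tolerance $\eps/2$.

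Suppose now that the second term is at least $\eps/2$. The set $\{g\le M\}$ has $\mu$-mass at least $15/16$, and it contains a set $A$ with $1/4\le\mu(A)\le1/2$. Indeed, either it contains an atom with mass in this range, or it can be divided into finitely many pieces of mass below $1/4$, which we accumulate until their total reaches $1/4$. Let $A':=\{g\le M\}\setminus A$ and
\[
\phi:=\mu(A')\one_A-\mu(A)\one_{A'} .
\]
Then $\mu(\phi)=0$, and $1/4\le|\phi|\le1$ on $\{g\le M\}$. Under $\pi$, the variable $Z:=g\phi$ therefore has mean zero, $|Z|\le M$ and $\pi(Z^2)\ge\eps M/32$.

Let $N_0:=\lceil32M/\eps\rceil\le33M/\eps$ and $S:=\sum_{i\le N_0}Z_i$. Then $\E S^2\ge M^2$, so
\[
\E S^4\le3(\E S^2)^2+M^2\,\E S^2\le4(\E S^2)^2 .
\]
The Paley--Zygmund inequality gives $\Prob(|S|\ge M/2)\ge9/64$, and Markov's inequality gives $\Prob(\sum_{i\le N_0}g_i>16N_0)\le1/16$. Replacing $\phi$ by $-\phi$ if necessary, we obtain
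\[
\Prob\Bigl(\sum_{i\le N_0}g_i\bigl(\phi_i-\eps/1100\bigr)\ge0\Bigr)\ge\frac5{128}>e^{-4}.
\]
Take $j:=\lceil L/4\rceil$ independent blocks of $N_0$ samples. The event above occurs in all of them with probability at least $e^{-4j}\ge e^{-4}\delta>\delta/60$. By \eqref{eq:linear}, $p_{jN_0}(\phi,\eps/1100)>\delta/60$. Since $jN_0\ge8LM/\eps$, the claim follows. \qed

\end{document}
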